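# Learning Transferable Reward Machines in the Plane Requires Exponentially Large Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine learned from an expert's policy is determined only up to policy equivalence in the training environment. We ask whether a well-chosen grid world can turn this into a guarantee that holds in every environment. For non-stuttering machines over $k$ atomic propositions, we show that it can, and that the smallest such grid world has $2^{\Theta(k)}$ cells. The lower bound holds for every environment with a planar transition graph, even when the policy is known exactly and to infinite depth. It is caused by planarity, since a building with two $k\times k$ floors is enough. For machines with a fixed number $u$ of nodes, the smallest planar size is $k^{\log_2u+O(1)}$ as $k$ grows, and for $u=k$ it is $k^{\Theta(\log k)}$. The exponential bound is proved by combining a coupling of random label sets, separators of string graphs and an entropy argument. It also extends the Ehrenfeucht–Zeiger lower bound from regular expressions to all planar nondeterministic automata.

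## 1 Introduction

Reward machines (RMs) describe multi-stage tasks by automata over high-level propositions, such as the type of room that a robot occupies (Toro Icarte et al., 2018). Such a description does not refer to a floor plan. One reason to learn it from an expert is therefore to use it in other environments.

Shehab et al. (2025) study this learning problem when neither the rewards nor the nodes of the machine are observed. Their Theorem 1 concerns recovery up to *policy equivalence* in the training environment. In their grid world experiments, they also recover a patrol machine exactly and transfer it to a different arrangement of the rooms. This suggests strengthening the theorem by designing a grid world in which policy equivalence always implies transfer. We determine the cost of this strengthening.

For Markovian rewards, identifiability and transfer have been characterized by Cao et al. (2021) and Rolland et al. (2022). Other work lets the learner or a teacher select environments (Amin and Singh, 2016; Kleine Buening et al., 2024; Larian et al., 2026). For RMs, Shehab et al. (2026) select informative trajectories within a fixed environment. The closest mathematical results come from automata theory. Every regular language has a planar nondeterministic automaton (Book and Chandra, 1976), and planarity can be exponentially costly for *deterministic* automata (Bonfante and Deloup, 2015). Ehrenfeucht and Zeiger (1976) proved that regular expressions for the walks in a complete graph on $k$ vertices have exponential size. Planar automata with $N$ states convert to expressions of size $2^{O(\sqrt N)}$ (Ellul et al., 2005), and these two results together give only $N=\Omega(k^2)$.

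We know of no earlier superpolynomial lower bound either for training environments or for planar nondeterministic automata. The difficulty is that many rooms may carry the same label, so a label sequence can be produced along many routes, and routes can cross wherever they share a label. We first reduce transfer to a question about which label sequences an environment can produce. We then construct grid worlds that produce all of them. Finally, we give one explicit sequence that no planar environment with fewer than $2^{ck}$ states can produce.

**Notation:** We write $[k]=\{1,\dots,k\}$. For a word $\sigma$, $|\sigma|$ is its length and $\sigma_{end}$ is its last letter. A *factor* is a contiguous subword. The *compression* of a word replaces each maximal block of equal letters by one letter. For $X\subseteq[k]$, we set $X_{<i}=X\cap[i-1]$. Shannon entropy, in nats, is denoted by $\mathcal H$.

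## 2 Preliminaries and Problem Statement

### 2.1 Labeled MDPs and Reward Machines

We use the setting of Shehab et al. (2025). A labeled MDP model $\mathcal M_L$, or *model* for short, has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a transition kernel $\mathcal P$, and a labeling $L:\mathcal S\to\mathrm{AP}$. We take $\mathrm{AP}=[k]$ with $k\ge2$. A state $s'$ is a *successor* of $s$ if $\mathcal P(s'|s,a)>0$ for some $a$. A *trajectory* starts at any state and moves from each state to a successor. The discount $\gamma\in[0,1)$ and the entropy weight $\lambda>0$ are the same in all models.

An RM is a tuple $\mathcal R=(\mathcal U,u_I,\mathrm{AP},\delta_{\mathbf u},\delta_{\mathbf r})$ with finitely many nodes, transitions $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$ and outputs $\delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R$. The node reached on a word $\sigma$ is $\delta^*_{\mathbf u}(u_I,\sigma)$. The reward for reading $b$ after $\sigma$ is
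$$\rho(\sigma b)=\delta_{\mathbf r}\big(\delta^*_{\mathbf u}(u_I,\sigma),b\big).$$
All machines in this paper are *non-stuttering*, as in the SAT encoding of Shehab et al. (2025). This means that $\delta_{\mathbf u}(v,b)=v'$ implies $\delta_{\mathbf u}(v',b)=v'$. The node reached on a word then depends only on its compression.

### 2.2 Prefix Tree Policy

Consider the pairs $(s,\sigma)$ such that $\sigma$ is the label sequence of a trajectory ending at $s$. On these pairs, the maximum entropy optimal policy is given by the soft Bellman equations
$$
\begin{aligned}
Q(s,\sigma,a)&=\sum_{s'}\mathcal P(s'|s,a)\big[\rho(\sigma L(s'))+\gamma V(s',\sigma L(s'))\big],\\
V(s,\sigma)&=\lambda\ln\sum_a e^{Q(s,\sigma,a)/\lambda},\qquad
\pi_{\mathrm{PTP}}(a|s,\sigma)=e^{(Q(s,\sigma,a)-V(s,\sigma))/\lambda}.
\end{aligned}\tag{1}
$$
They have a unique bounded solution, by contraction in the supremum norm. The function $\pi_{\mathrm{PTP}}$ is the *prefix tree policy*. Two machines are *policy-equivalent* in $\mathcal M_L$ if they have the same prefix tree policy there.

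### 2.3 Planar Environments and Grid Worlds

The *transition graph* of a model is the undirected graph that joins each state to its successors. The model is *planar* if this graph is planar. Walls, obstacles and one-way doors are all allowed.

A *grid world* is a rectangle of labeled cells with four actions. Action $a$ produces a move in the cardinal direction $a'$ with probability $K_{aa'}$, where the slip matrix $K$ is stochastic and invertible. A move off the rectangle leaves the agent in place. Grid worlds are planar. We will use two conditions on a model:

- **(C1)** At every state $s$, the vectors $\mathcal P(\cdot|s,a)$ span the real functions on the successors of $s$.
- **(C2)** Every state has a successor with the same label.

Grid worlds satisfy (C1) because $K$ is invertible. Deterministic models satisfy it as well.

A trajectory, or a walk in a labeled graph, *realizes* a nonempty word $w$ if its label sequence has the same compression as $w$. Walks may stay in place. A model or graph realizes $w$ if one of its trajectories or walks does. If a walk realizes $w$, then every nonempty factor of $w$ is realized by a subwalk.

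### 2.4 Problem Statement

**Definition 1.** Let $u$ be a positive integer or $\infty$. A model is **$u$-conclusive** if any two machines with at most $u$ nodes that are policy-equivalent in it are policy-equivalent in every model. We write $N(k,u)$ for the least number of states of a planar $u$-conclusive model.

Here $u$ is the node bound $u_{\max}$ of Shehab et al. (2025). The definition concerns the information in the entire policy, so it does not depend on a learning algorithm. We consider two problems.

- **(P1)** Is there a $u$-conclusive grid world, possibly even for $u=\infty$?
- **(P2)** If so, how does $N(k,u)$ grow?

## 3 Methodology

### 3.1 From Policies to Words

We first remove the ambiguity caused by potential shaping (Ng et al., 1999). For a nonempty word $\sigma$, define
$$\phi(\sigma)=\frac{\rho(\sigma\sigma_{end})}{1-\gamma},\qquad \bar\rho(\sigma b)=\rho(\sigma b)+\gamma\phi(\sigma b)-\phi(\sigma).$$
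Thus $\phi(\sigma)$ is the discounted reward for keeping the current label forever. Non-stuttering gives two properties:

- **(N1)** If $b=\sigma_{end}$, then $\bar\rho(\sigma b)=0$.
- **(N2)** If $b\ne\sigma_{end}$, then $\bar\rho(\sigma b)$ depends only on the compression of $\sigma b$.

**Lemma 1.** *Let $\mathcal R_1,\mathcal R_2$ be two machines.*

*(i) If $\bar\rho_1=\bar\rho_2$, then they are policy-equivalent in every model.*

*(ii) If they are policy-equivalent in a model satisfying (C1) and (C2), then $\bar\rho_1(w)=\bar\rho_2(w)$ for every word $w$ with $|w|\ge2$ that the model realizes.*

*Proof.* The functions $\bar V=V-\phi$ and $\bar Q=Q-\phi$ solve (1) with $\bar\rho$ in place of $\rho$, and they give the same policy. Uniqueness proves (i).

For (ii), put $D=\bar V_1-\bar V_2$ and $\Delta=\bar\rho_1-\bar\rho_2$. Equality of the policies gives $\bar Q_1-\bar Q_2=D$ for every action. By (C1),
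$$D(s,\sigma)=\Delta(\sigma L(s'))+\gamma D(s',\sigma L(s'))$$
for every successor $s'$ of $s$. Choosing $s'$ by (C2) and using (N1), we get $\|D\|_\infty\le\gamma\|D\|_\infty$. Hence $D=0$, and $\Delta$ vanishes on the label sequences of trajectories.

If the last two letters of $w$ agree, apply (N1). Otherwise, cut a trajectory realizing $w$ at the first state of its last block of equal labels, and apply (N2). ∎

The next two results say that realizing short words is sufficient and necessary for being conclusive.

**Proposition 1.** *A model that satisfies (C1) and (C2) and realizes every nonempty word of length at most $2u$ is $u$-conclusive. If it realizes every nonempty word, it is $\infty$-conclusive.*

*Proof.* See Appendix A.1. ∎

**Proposition 2.** *Let $w$ be a word whose compression has length $\ell\ge2$, let $\mathcal R$ have $m$ nodes, and let $0<\varepsilon<1/2$. There are machines $\mathcal R^+$ and $\mathcal R^-$ with $m+\ell$ nodes such that:*

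*(i) both are policy-equivalent to $\mathcal R$ in every model that does not realize $w$;*

*(ii) in a $1\times2\ell$ grid world, at some pair $(s,\sigma)$, one action has probability at least $1-\varepsilon$ under $\mathcal R^+$ and at most $\varepsilon$ under $\mathcal R^-$.*

*In particular, taking $m=1$, a $u$-conclusive model realizes $w$ whenever $\ell<u$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Conclusive Grid Worlds

**Proposition 3.** *For every invertible slip matrix, there are grid worlds satisfying (C1) and (C2) of the following sizes:*

*(i) at most $2\cdot6^k$ cells, realizing every nonempty word;*

*(ii) $2(2^d-1)k^d$ cells, realizing every nonempty word of length less than $2^d$, for any $d\ge1$.*

*Proof.* Say that a labeled rectangle *spans* a word if some walk from its top row to its bottom row realizes the word.

For (i), we draw the recursion of Kleene (1956) on a grid. We construct rectangles $A_j$ that span every nonempty word over $[j]$. Let $A_1$ be one cell labeled $1$, and let
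$$
A_j=\begin{array}{|c|c|c|}\hline
A_{j-1}&j&\\
j\ \cdots\ j&j&\\
A_{j-1}&j&A'_{j-1}\\
j\ \cdots\ j&j&\\
A_{j-1}&j&\\ \hline
\end{array}
$$
The left part has three copies of $A_{j-1}$, separated by single rows labeled $j$. The middle part is one full column labeled $j$. The right part is $A_{j-1}$ with its last row repeated to fill the height.

A word without $j$ is spanned by $A'_{j-1}$. Write any other word as $x_0\,j\,x_1\,j\cdots j\,x_r$, with each $x_i$ a possibly empty word over $[j-1]$. The cells labeled $j$ are connected, so the walk can move freely among them at each occurrence of $j$. It crosses the top copy for $x_0$, the middle copy for each nonempty inner $x_i$, and the bottom copy for $x_r$. If $x_0$ or $x_r$ is empty, the walk starts or ends in the column labeled $j$. The height of $A_k$ is $2\cdot3^{k-1}-1$ and its width is $2^k-1$.

For (ii), we use the familiar repeated halving of a word. Let $B_1$ be one row containing each label once. For every label $b$, stack $B_d$, a row labeled $b$, and another $B_d$. Place these $k$ stacks side by side to form $B_{d+1}$. By choosing the stack that matches the middle letter, we see inductively that $B_d$ spans every word of length $2^d-1$. Shorter words can be padded by repeating their last letter. The height of $B_d$ is $2^d-1$ and its width is $k^d$.

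In both cases, doubling every column preserves the realized words and ensures (C2). ∎

### 3.3 Lower Bounds

For nonempty $C\subseteq[k]$, define a word $W_C$ by
$$W_{\{i\}}=i,\qquad W_C=W_{C\setminus\{i_1\}}\,W_{C\setminus\{i_2\}}\cdots W_{C\setminus\{i_r\}}\quad\text{for }C=\{i_1<\dots<i_r\},\ r\ge2.$$
This simplifies a recursion of Ehrenfeucht and Zeiger (1976). The word $W_C$ has length $|C|!$ and uses exactly the letters of $C$. It contains $W_{C'}$ as a factor for every nonempty $C'\subseteq C$. The following is our main technical result.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for all $k\ge2$, every labeled planar graph that realizes $W_{[k]}$ has at least $2^{ck}$ vertices.*

*Proof.* See Appendices A.3 and A.4. ∎

The idea is to choose a sparse random label set $X$ and to locate a subwalk realizing $W_X$ by yes-or-no questions. Whenever the answers make a label too predictable, we discard that label and pass to a shorter subwalk. Planarity supplies a question that, with constant probability, halves the region known to contain the subwalk. In a graph with $N$ vertices, this region is likely to be empty after $O(\log N)$ questions, and then every label has been discarded. But discarding $\Omega(k)$ labels requires $\Omega(k)$ bits of information about $X$.

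Short words need a different argument.

**Proposition 5.** *Let $u\ge3$ and $k>u^4$. A labeled planar graph that realizes every word of $u-1$ distinct letters has at least $(k/u^4)^{\lceil\log_2u\rceil}$ vertices.*

*Proof.* See Appendix A.5. ∎

We can now answer (P1) and (P2).

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge2$.*

*(a) If $k!<u\le\infty$, then*
$$2^{ck}\le N(k,u)\le2\cdot6^k.$$

*(b) If $3\le u<\infty$, then*
$$\left(k/u^4\right)^{\lceil\log_2u\rceil}\le N(k,u)\le8u\,k^{\lfloor\log_2u\rfloor+2}.$$

*Both upper bounds are achieved by grid worlds, with any invertible slip matrix.*

*Proof.* The upper bounds follow from Propositions 1 and 3. For (b), take $d=\lfloor\log_2u\rfloor+2$, so that $2u<2^d\le4u$.

The compression of $W_{[k]}$ has length between $2$ and $k!$. Propositions 2 and 4 therefore give the lower bound in (a). The lower bound in (b) is trivial for $k\le u^4$, and otherwise follows from Propositions 2 and 5. ∎

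**Remark 1.** For fixed $u$ and large $k$, part (b) gives $N(k,u)=k^{\log_2u+O(1)}$. Since $N$ is nondecreasing in $u$, the lower bound at $u=\lfloor k^{1/8}\rfloor$ also gives $N(k,k)=k^{\Theta(\log k)}$. Thus no planar environment of polynomial size is conclusive, even for machines with only $k$ nodes.

**Remark 2.** A disjoint union of planar graphs is planar, so the lower bounds apply to the total size of any collection of planar training environments. Also, $\mathcal R$ is arbitrary in Proposition 2. The ambiguity therefore affects every true machine once the node bound leaves room for $\ell$ additional nodes.

## 4 Examples and Consequences

### 4.1 Four Rooms

Divide a $4\times4$ grid into four square rooms $\mathrm A,\mathrm B,\mathrm C,\mathrm D$ in cyclic order, as in the patrol task. This world does not realize $\mathrm{AC}$, so it is not $3$-conclusive. By Proposition 2, the four-node patrol machine is policy-equivalent there to two six-node machines that behave in opposite ways once $\mathrm A$ and $\mathrm C$ share a door. Exact recovery of the patrol machine thus depends on having a tight node bound.

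### 4.2 A Second Floor

Take the states $\{0,1\}\times[k]^2$, with four deterministic moves within a floor and a fifth that changes floors. Label $(0,i,j)$ by $i$ and $(1,i,j)$ by $j$. Conditions (C1) and (C2) hold. From any cell, the agent can keep its label while moving to a position where the other floor has any desired label. The model therefore realizes every word and is $\infty$-conclusive, with $2k^2$ states.

Now apply Proposition 2 to $W_{[k]}$. We obtain two machines that have different policies in this building, but identical policies in *every* planar environment with fewer than $2^{ck}$ states. No number of such environments separates them, even if they are chosen adaptively.

### 4.3 A Known Hallway

Prior knowledge can remove the lower bound. Suppose that a label $\mathrm H$ is known to be a self-loop at every node. Substitution in the definition of $\bar\rho$ gives
$$\bar\rho(\sigma bb')=\bar\rho(\sigma b\mathrm H)+\bar\rho(\sigma b\mathrm Hb').$$
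Inserting $\mathrm H$ after every letter of $\sigma$ changes none of these terms. The resulting words on the right are realized by a $2\times2k$ grid in which one row is labeled $\mathrm H$ and the other reads $1,1,2,2,\dots,k,k$. By Lemma 1, these $4k$ cells are conclusive within this class of machines.

### 4.4 Planar Automata

Let $Z_k$ be the language of closed walks from vertex $1$ in the complete directed graph on $[k]$ with loops, with one letter for each edge. It has a partial deterministic automaton with $k$ states.

**Corollary 1.** *Every nondeterministic automaton for $Z_k$ with a planar transition graph has at least $2^{ck}$ states, even if empty transitions are allowed.*

*Proof.* Delete the states that lie on no accepting run. The words leading to a remaining state have a common accepted continuation, so they all describe walks that end at the same vertex of $[k]$. Label the state by this vertex. An accepting run on the closed walk with vertex sequence $1\,W_{[k]}\,1$ realizes that word, and hence has a subwalk realizing $W_{[k]}$. Apply Proposition 4. ∎

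## 5 Limitations and future work

The constant $c$ obtained from our proof is very small, and the true base of the exponential is open. The exponential lower bound uses machines with up to $k!+1$ nodes. We determine the order of $\log N(k,u)$ when $u$ is at most polynomial in $k$ and when $u>k!$, but not between these ranges.

Our lower bounds concern guarantees for all machines within a node bound. A particular machine may still be identified in a small grid world, and so may all machines of a restricted class, as Section 4.3 shows. It would be useful to characterize the classes with this property. Our upper bounds concern the information in the exact policy and do not bound the number of demonstrations.

## 6 Conclusion

We showed that recovery up to policy equivalence can be strengthened to transfer across all environments by choosing the training grid world. Without restrictions on the non-stuttering machine, this takes $2^{\Theta(k)}$ cells for $k$ propositions, and no planar design avoids the exponential cost. A second floor reduces the cost to $O(k^2)$ cells, and a label known to be a self-loop reduces it to $O(k)$.

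## Appendices

## A Proofs

### A.1 Proof of Proposition 1

Take two machines with at most $u<\infty$ nodes that are policy-equivalent in the model. In either machine, and for a possibly empty word $\sigma$, the table
$$\big(\bar\rho(\sigma bb')\big)_{b,b'\in[k]}$$
depends only on the node reached on $\sigma$. Regard this table as the output of that node. By Lemma 1(ii), the two machines have the same output on all words with $|\sigma|\le2u-2$.

Two deterministic automata with state outputs and at most $u$ states each agree on all words if they agree on all words of length at most $2u-2$ (Moore, 1956). Hence $\bar\rho_1=\bar\rho_2$, and Lemma 1(i) applies. The statement for $u=\infty$ follows because every machine is finite. ∎

### A.2 Proof of Proposition 2

We add a combination lock, in the sense of Moore (1956), to $\mathcal R$. Assume that $w=w_1\cdots w_\ell$ is compressed, and let $v_i=\delta^*_{\mathbf u}(u_I,w_1\cdots w_i)$, with $v_0=u_I$.

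For $\beta\in\mathbb R$, form $\mathcal R_\beta$ by adding nodes $z_0,\dots,z_{\ell-1}$ and making $z_0$ initial. For $1\le i<\ell$, the letter $w_i$ takes both $z_{i-1}$ and $z_i$ to $z_i$. These rules do not conflict, because consecutive letters of $w$ differ. Every other letter $b$ takes $z_i$ to the old node $\delta_{\mathbf u}(v_i,b)$. The output at $(z_i,b)$ is $\delta_{\mathbf r}(v_i,b)$, except that a bonus $\beta$ is added at $(z_{\ell-1},w_\ell)$.

This machine is non-stuttering. A new node $z_i$ is entered only on $w_i$, which fixes it. An old node entered on $b$ has the form $\delta_{\mathbf u}(v,b)$, so $b$ fixes it.

The map that sends $z_i$ to $v_i$ and fixes the old nodes commutes with the transitions. Hence $\mathcal R_\beta$ and $\mathcal R$ give the same rewards apart from the bonus. The bonus is paid at most once, and only on a word that compresses to $w$. In a model that does not realize $w$, the equations (1) are therefore identical for the two machines. This proves (i) for every $\beta$.

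For (ii), take the deterministic corridor labeled $w_1w_1\cdots w_\ell w_\ell$. Let $s$ be cell $2\ell-2$ and let $\sigma=w_1w_1\cdots w_{\ell-1}w_{\ell-1}$. The value $Q(s,\sigma,a)$ is the optimal regularized return with first action $a$. The original rewards and the entropy contribute an amount bounded independently of $\beta$.

Moving right collects the bonus immediately. After any other action $a$, the bonus comes at least one step later, and it can be avoided by staying in place forever. Consequently, for a constant $C$ independent of $\beta$,
$$
Q(s,\sigma,\mathrm{right})-Q(s,\sigma,a)\quad
\begin{cases}\ge(1-\gamma)\beta-C,&\beta\ge0,\\ \le\beta+C,&\beta\le0.\end{cases}
$$
The probability of moving right tends to $1$ as $\beta\to\infty$ and to $0$ as $\beta\to-\infty$. Take $\mathcal R^\pm=\mathcal R_{\pm\beta}$ with $\beta$ large. ∎

### A.3 Locating a Random Connected Set

The intersection graph of a finite list of connected vertex sets in a planar graph is a *string graph* (Lee, 2017, Lemma 1.4). The list may contain repetitions. It may also contain empty sets, which only add isolated vertices. We use two published results. There are absolute constants $c_1,c_2>0$ such that every string graph with $M\ge2$ vertices and $m$ edges has the following properties.

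- **(S1)** One can delete at most $c_1\sqrt m$ vertices so that every remaining component has at most $2M/3$ vertices (Lee, 2017, Theorem 1.1; see also Korhonen and Lokshtanov, 2024).
- **(S2)** If the graph has no $4$-cycle as a subgraph, then $m\le c_2M$ (Fox and Pach, 2010; see also Lee, 2017, Theorem 1.2).

Fix a graph $F$ without $4$-cycles that has $n$ vertices and $e(F)\ge144c_1^2c_2n$ edges. The incidence graph of a sufficiently large projective plane is such a graph. From now on, $n$ is an absolute constant.

For a random set $X\subseteq[k]$, define its *unpredictable part* by
$$X^\circ=\{i\in X:\ \mathbb P(i\in X\mid X_{<i})\le1/n\}.$$
Once the law of $X$ is fixed, $X^\circ$ is a function of $X$.

**Lemma 2.** *Let $U$ be a set of vertices in a labeled planar graph, and let $X\subseteq[k]$ be a random set whose law has rational probabilities. Let $H(X)\subseteq U$ be a function of $X$ that is always empty or connected, with all its labels in $X^\circ$. Then there is a fixed set $U'\subseteq U$ such that*
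$$|U'|\le|U|/2\qquad\text{and}\qquad\mathbb P\big(H(X)\subseteq U'\big)\ge1/4.$$

*Proof.* **Step 1: a coupling.** We construct copies $X^\alpha$ of $X$, indexed by the vertices of $F$, with two properties:

1. If $\alpha\beta$ is an edge, then $X^\alpha$ and $X^\beta$ are independent.
2. If $\alpha\ne\beta$ are not adjacent, then $(X^\alpha)^\circ\cap(X^\beta)^\circ=\emptyset$.

The device of making each pair of rare events either independent or mutually exclusive comes from Shearer (1985). We apply it one label at a time.

Suppose that all the sets $X^\alpha_{<i}$ have been drawn. Let
$$p_\alpha=\mathbb P(i\in X\mid X_{<i}=X^\alpha_{<i}),$$
and call $\alpha$ *light* if $p_\alpha\le1/n$. Draw a set $Z$ of light vertices with
$$
\begin{aligned}
\mathbb P(Z=\{\alpha,\beta\})&=p_\alpha p_\beta&&\text{for each edge }\alpha\beta\text{ with both ends light},\\
\mathbb P(Z=\{\alpha\})&=p_\alpha\Big(1-\sum_{\beta\sim\alpha,\ \beta\text{ light}}p_\beta\Big)&&\text{for each light }\alpha,
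\end{aligned}
$$
and let $Z=\emptyset$ otherwise. The sum of $p_\alpha$ over the light vertices is at most $1$, so the displayed numbers are nonnegative and have total at most $1$. For light $\alpha$, put $i$ in $X^\alpha$ exactly when $\alpha\in Z$. For every other $\alpha$, put $i$ in $X^\alpha$ with probability $p_\alpha$, using an independent coin.

Given all earlier draws, $X^\alpha$ receives $i$ with probability $p_\alpha$. The two ends of an edge $\alpha\beta$ both receive it with probability $p_\alpha p_\beta$. Since $p_\alpha$ depends only on $X^\alpha_{<i}$, induction on $i$ shows that each $X^\alpha$ has the law of $X$ and that property 1 holds. Moreover, $i\in(X^\alpha)^\circ$ exactly when $\alpha\in Z$ at step $i$. The set $Z$ never contains two nonadjacent vertices, which proves property 2.

**Step 2: independent samples rarely meet.** Let $\theta$ be the probability that two independent copies of $H(X)$ intersect. If $\alpha\ne\beta$ are not adjacent, then $H(X^\alpha)$ and $H(X^\beta)$ have no label in common, and hence no vertex in common. The intersection graph of the sets $H(X^\alpha)$ is therefore always a subgraph of $F$. By (S2), it has at most $c_2n$ edges. By property 1, its expected number of edges is $\theta\,e(F)$. Thus
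$$\theta\le\frac1{144c_1^2}.$$

**Step 3: separation.** Since the probabilities are rational, there is a list $H_1,\dots,H_M$ with $M\ge2$ such that a uniformly chosen entry has the law of $H(X)$. Its intersection graph has at most $\theta M^2$ edges. By (S1), we can delete at most $M/12$ entries so that each remaining component has at most $2M/3$ entries.

We divide these components into two groups. If some component has at least $M/4$ entries, it forms the first group. Otherwise, add components to the first group until it has at least $M/4$ entries. In both cases the first group has at most $2M/3$ entries, so the second has at least $11M/12-2M/3=M/4$.

The unions of the sets in the two groups are disjoint subsets of $U$. Let $U'$ be the smaller union. ∎

### A.4 Proof of Proposition 4

Fix a walk realizing $W_{[k]}$ in a labeled planar graph with $N$ vertices. Let $p=1/(8n)$, and let $X$ contain each label independently with probability $p$.

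**Step 1: the questions.** We define bits $Y_1,Y_2,\dots$ recursively, each a function of $X$. Write $Y_{\le t}=(Y_1,\dots,Y_t)$ and set
$$p_{i,t}=\mathbb P(i\in X\mid X_{<i},Y_{\le t}),\qquad C_t=\{i\in X:\ p_{i,j}\le1/n\text{ for all }0\le j\le t\}.$$
Then $p_{i,0}=p$ and $X=C_0\supseteq C_1\supseteq\cdots$. We maintain two objects:

- a vertex set $U_t$, which is a function of $Y_{\le t}$;
- a walk $\tau_t$ inside $U_t$, which is a function of $X$ and realizes $W_{C_t}$. It is empty when $C_t$ is empty.

Initially, $U_0$ is the whole vertex set and $\tau_0$ is a suitable subwalk of the fixed walk. Subwalks are always selected by a fixed rule.

Condition on a value of $Y_{\le t}$ that has positive probability. The conditional law of $X$ has rational probabilities, and under this law
$$X^\circ=\{i\in X:p_{i,t}\le1/n\}\supseteq C_t.$$
The vertex set of $\tau_t$ is empty or connected, and its labels lie in $C_t$. Lemma 2 gives a set $U'\subseteq U_t$ of at most half the size that contains $\tau_t$ with conditional probability at least $1/4$.

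Let $Y_{t+1}=1$ if $\tau_t$ lies in $U'$, and let $Y_{t+1}=0$ otherwise. Set $U_{t+1}=U'$ in the first case and $U_{t+1}=U_t$ in the second. If $C_{t+1}$ is nonempty, then $W_{C_{t+1}}$ is a factor of $W_{C_t}$, so we can take $\tau_{t+1}$ to be a subwalk of $\tau_t$. This completes the recursion.

By construction, $\mathbb E|U_{t+1}|\le\frac78\,\mathbb E|U_t|$. If $C_T$ is nonempty, then so is $U_T$. Hence, for every $T\ge0$,
$$\mathbb E|C_T|\le k\,\mathbb P(U_T\ne\emptyset)\le kN(7/8)^T.\tag{2}$$

**Step 2: few labels are discarded.** We claim that
$$\mathbb E|X\setminus C_T|\le T\ln2.\tag{3}$$
We use coordinatewise entropy accounting, in the spirit of Marton (1986). The function
$$\psi(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$$
is nonnegative and convex on $[0,1]$. Its second term is at least $p-x$. For $x>1/n=8p$, it follows that $\psi(x)\ge x(\ln8-1)\ge x$.

Fix a label $i$. The sequence $(p_{i,t})_{t\ge0}$ is a martingale for the filtration generated by $(X_{<i},Y_{\le t})$. Let $E_t$ be the event that $t$ is the first index with $p_{i,t}>1/n$. These events are disjoint, and $E_t$ is determined by $(X_{<i},Y_{\le t})$. Therefore
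$$
\begin{aligned}
\mathbb P(i\in X\setminus C_T)&=\sum_{t\le T}\mathbb E[\mathbf 1_{E_t}\,p_{i,t}]
\le\sum_{t\le T}\mathbb E[\mathbf 1_{E_t}\,\psi(p_{i,t})]\\
&\le\sum_{t\le T}\mathbb E[\mathbf 1_{E_t}\,\psi(p_{i,T})]\le\mathbb E\,\psi(p_{i,T}),
\end{aligned}
$$
where the second inequality is conditional Jensen.

Let $\xi_i$ be the indicator of $i\in X$. Since $\mathbb E\,p_{i,T}=p$, we have
$$\mathbb E\,\psi(p_{i,T})=\mathcal H(\xi_i)-\mathcal H(\xi_i\mid X_{<i},Y_{\le T}).$$
The $\xi_i$ are independent. Summing over $i$ and using the chain rule gives
$$\mathbb E|X\setminus C_T|\le\mathcal H(X)-\mathcal H(X\mid Y_{\le T})\le\mathcal H(Y_{\le T})\le T\ln2,$$
which is (3).

**Step 3: conclusion.** Adding (2) and (3) yields
$$pk\le kN(7/8)^T+T\ln2.$$
With $T=\lfloor pk/2\rfloor$, we obtain
$$N\ge\frac p2\left(\frac87\right)^{\lfloor pk/2\rfloor}.$$
Since $p$ is an absolute constant, this proves $N\ge2^{ck}$ for some $c>0$ and all sufficiently large $k$. As $N\ge k\ge2$, decreasing $c$ covers the remaining values of $k$. ∎

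### A.5 Proof of Proposition 5

We use the bound of van den Heuvel et al. (2017) on weak coloring numbers. Given a linear order on the vertices of a graph, call $x$ *weakly $r$-reachable* from $v$ if some path from $v$ to $x$ has at most $r$ edges and has $x$ as its least vertex. Their result states that, for each $r\ge1$, every planar graph has an order in which at most $\binom{r+2}2(2r+1)$ vertices are weakly $r$-reachable from any vertex, including the vertex itself.

Let the given graph have $N$ vertices, and contract all edges whose ends have the same label. The resulting graph is planar and has at most $N$ vertices. In it, every word of $u-1$ distinct letters is the label sequence of a path with $u-1$ vertices. Apply the cited result with $r=u-2$. For each vertex $v$, let $\Lambda(v)$ be the set of labels of the vertices weakly $r$-reachable from $v$. Then $|\Lambda(v)|\le\binom u2(2u-3)\le u^3$.

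Take any set $J$ of $u-1$ labels, and a path $P_1$ whose label sequence is an ordering of $J$. Given $P_j$, let $x_j$ be its least vertex, and let $P_{j+1}$ be the longer of the two parts left by deleting $x_j$. Counting vertices, $|P_{j+1}|\ge\lfloor|P_j|/2\rfloor$. We therefore obtain distinct vertices $x_1,\dots,x_d$, where
$$d=\lfloor\log_2(u-1)\rfloor+1=\lceil\log_2u\rceil.$$
Each $P_j$ with $j\le d$ contains $x_d$, so each $x_j$ is weakly $r$-reachable from $x_d$. Their labels are distinct, and hence $|J\cap\Lambda(x_d)|\ge d$.

Thus every $J$ contains a $d$-element subset of some $\Lambda(v)$. There are at most $Nu^{3d}$ such subsets. A uniformly random $J$ contains any one of them with probability at most $(u/k)^d$. The union bound gives $1\le N(u^4/k)^d$, as required. ∎
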